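# Learnable Mixed Nash Equilibria are Built from Zero-Sum and Assortative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** So and Ma introduced *uniform stability*, a spectral condition governing whether smoothed best-response dynamics can learn a mixed Nash equilibrium for every choice of regularizers. We determine which equilibria satisfy it. For two players, the answer is known to be the zero-sum games. For $N$ players, we find exactly one further mechanism: two teams of two-action players whose interactions obey a sign rule extending total positivity. A regular equilibrium with reciprocal interactions is uniformly stable if and only if it is assembled from pieces of these two kinds along rank-one links. Reciprocity holds for almost every game on every network. The proof rests on a rigidity theorem, by which a single resonance in the learning dynamics makes an entire piece zero-sum. The second mechanism can survive all small perturbations of the payoffs on a network, and we characterize the networks on which mixed equilibria are learnable for a set of games of positive measure. These networks are easy to recognize, whereas deciding the learnability of a given equilibrium is coNP-hard.

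**Keywords:** learning in games, uniform stability, smoothed best-response, network games, total positivity

## 1 Introduction

A mixed Nash equilibrium asks every player to randomize with exactly the right probabilities, while giving none of them a strict reason to do so. The usual defense is that these probabilities are learned. This works in two-player zero-sum games and in $2\times2$ games such as matching pennies (Fudenberg and Kreps, 1993; Benaïm and Hirsch, 1999; Hofbauer and Sandholm, 2002). Elsewhere, the evidence is mostly negative (Jordan, 1993; Krishna and Sjöström, 1998; Hart and Mas-Colell, 2003).

For two players, Hofbauer and Hopkins (2005) drew the exact line. A mixed equilibrium is stable under all smoothed best-response dynamics only in games equivalent to zero-sum games. Beyond two actions, this is a knife-edge condition.

So and Ma (2025) identified the relevant condition for $N$ players. An equilibrium with game Jacobian $J$ is *uniformly stable* if $KJ$ has imaginary spectrum for every positive-definite, block-diagonal $K$. They proved that this is necessary for learning. If it holds throughout a neighborhood, then it is sufficient, and the equilibrium is locally Pareto optimal up to strategic equivalence. Their definition quantifies over a continuum of matrices, and it leaves open which games satisfy it:

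> *Which games have a uniformly stable mixed equilibrium? Can this happen for a reason other than zero-sum structure, and can it survive a perturbation of the payoffs?*

This work has two parts. The first classifies uniformly stable equilibria. The second uses the classification to find all networks on which mixed equilibria can be learned robustly.

### 1.1 Main results

A Jacobian is *zero-sum* if it becomes skew-symmetric once the players are given suitable positive weights. It is *aligned* if the players have two actions and form two teams, with
$$J=\begin{pmatrix}0&A\\-B&0\end{pmatrix},$$
and if corresponding minors of $A$ and $B^\top$ share a sign that factors into a row sign and a column sign. For example, $A$ and $B$ may be two unrelated totally positive matrices.

A Jacobian is *reciprocal* if any two disjoint groups of players influence each other through matrices of equal rank. Cutting it wherever the influence across a partition has rank one leaves its *pieces*. Sections 3 and 4 give the precise definitions.

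**Theorem 1 (Classification).** *Consider a regular mixed Nash equilibrium of an $N$-player normal-form game, and suppose its Jacobian is reciprocal. The equilibrium is uniformly stable if and only if every piece is zero-sum or aligned. This condition is necessary for learnability, and in polymatrix games it is also sufficient.*

The main step, Theorem 4, does not need reciprocity. It says that in a uniformly stable game that cannot be cut further, one repeated nonzero frequency, for one choice of regularizers, forces the whole Jacobian to be zero-sum.

Aligned games are assortative: each team can be ordered so that higher players interact relatively more with higher opponents. Accordingly, call a bipartite graph a *band* if its two sides can be ordered so that
$$i<i',\quad j<j',\quad ij'\text{ and }i'j\text{ are edges}\qquad\Longrightarrow\qquad ij\text{ and }i'j'\text{ are edges}.$$
A *2-connected component* of a graph $G$ is a maximal 2-connected subgraph $C$ with at least three vertices. Let $C^+$ be $C$ with one pendant vertex added at each cut vertex of $G$ that lies in $C$.

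**Theorem 2 (Networks with robustly learnable equilibria).** *Fix a connected graph $G$ on $N\ge2$ players and the number of actions of each player. Among the games on $G$, let $\mathcal L$ be the set of those with a learnable regular mixed equilibrium. Suppose that:*

1. *every player has two actions;*
2. *$G$ has a perfect matching;*
3. *$C^+$ is a band for every 2-connected component $C$.*

*Then $\mathcal L$ has nonempty interior. If any of these conditions fails, then $\mathcal L$ has Lebesgue measure zero. The same holds within the polymatrix games on $G$.*

The conditions of Theorem 2 can be checked in polynomial time. The condition of Theorem 1 involves exponentially many minors, and it has no efficient substitute unless $\mathrm P=\mathrm{NP}$.

**Theorem 3 (Hardness).** *It is coNP-hard to decide whether a given regular mixed equilibrium of a polymatrix game with rational payoffs is learnable, even with two actions per player.*

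### 1.2 Related work

The closest results are those of Hofbauer and Hopkins (2005) and So and Ma (2025). On networks, smoothed learning is known to converge in weighted zero-sum polymatrix games (Leonardos et al., 2021), and in general network games when the smoothing is strong enough (Hussain et al., 2024). Here the smoothing tends to zero. Legacci et al. (2024) prove recurrence of a different dynamics, follow-the-regularized-leader, in harmonic games. Du (2026) relates the index of an equilibrium to the existence of *some* stabilizing dynamics, whereas we require stability for every regularizer.

That aligned Jacobians are stable follows from the compound-matrix argument of Gantmacher and Krein (2002), in the signed form used by Kushel (2013). Our contribution is the converse. It starts from the theorem of Hartfiel and Loewy (1984) and Loewy (1986) on principal minors, which reduces the problem to two teams but gives no information about that case.

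We borrow several other ideas. Cutting along rank-one links goes back to Cunningham (1982), and Chatterjee et al. (2024) use it to study principal minors. Our gluing argument uses the passive response functions of circuit theory (Foster, 1924). Following the sign of an eigenvector around a loop is due to Herzberg and Longuet-Higgins (1963). The encoding of subset sums by determinants follows Khachiyan (1995) and Erickson (1999).

## 2 Preliminaries

Player $n\in[N]$ has $d_n+1\ge2$ actions and a multilinear utility $f_n$. We record a strategy by the probabilities $x_n\in\mathbb R^{d_n}$ of the first $d_n$ actions, and put $d=\sum_n d_n$. A *mixed equilibrium* $x^*$ is a zero of $F=(\nabla_1f_1,\dots,\nabla_Nf_N)$ in the interior of the strategy space. The *game Jacobian* is $J(x)=\nabla F(x)$, and $x^*$ is *regular* if $J(x^*)$ is invertible.

In a *game on a graph* $G$, each utility depends only on the actions of that player and of its neighbors. The game is *polymatrix* if each $f_n$ is a sum of terms involving $n$ and one other player. Its Jacobian is then constant.

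By a *Jacobian* we mean any real block matrix $J=(J_{nm})$ with $J_{nn}=0$. Each one occurs at any prescribed interior point $x^*$, in the polymatrix game
$$f_n(x)=(x_n-x_n^*)^\top\sum_m J_{nm}(x_m-x_m^*).\tag{1}$$
The graph of $J$ has an arc $n\to m$ when $J_{nm}\ne0$. We call $J$ *connected* if this graph is strongly connected. A player is *scalar* if $d_n=1$, and $J$ is scalar if all players are. A *direction* is a nonzero vector of $\mathbb R^d$ supported in one player's block. For sets of players $X$ and $Y$, we write $J_{XY}$ for the corresponding submatrix and put $d_X=\sum_{n\in X}d_n$.

### 2.1 Learnability and uniform stability

A *regularizer* $h_n$ is a steep convex function on the simplex, smooth with positive-definite Hessian in the interior. The incremental smoothed best-response dynamics are
$$x(t+1)=(1-\eta)x(t)+\eta\,\Phi^\beta(x(t)),\qquad \Phi_n^\beta(x)=\arg\max_{y}\ f_n(y;x_{-n})-\beta h_n(y).\tag{2}$$
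Their fixed points solve $F=\beta\nabla h$. Near a regular equilibrium $x^*$, the implicit function theorem gives a unique fixed point $x^\beta$ for small $\beta$, and $x^\beta\to x^*$ as $\beta\to0$.

**Definition 1 (Learnability).** A regular mixed equilibrium is *learnable* if, for every choice of regularizers and all sufficiently small $\beta>0$, the point $x^\beta$ is asymptotically stable under (2) once $\eta$ is small enough.

**Definition 2 (Uniform stability; So and Ma, 2025).** A Jacobian $J$ is *uniformly stable* if $\operatorname{spec}(KJ)\subset i\mathbb R$ for every positive-definite, block-diagonal $K$.

Since $\operatorname{tr}(KJ)=0$, it is equivalent to exclude eigenvalues in $\mathbb C_+=\{\operatorname{Re}\lambda>0\}$. The next lemma restates Proposition 1 and Theorem 3 of So and Ma (2025) in the form we need.

**Lemma 1.** *Let $x^*$ be a regular mixed equilibrium. If it is learnable, then $J(x^*)$ is uniformly stable. If $J(x)$ is uniformly stable for all $x$ near $x^*$, then $x^*$ is learnable.*

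*Proof.* The linearization of (2) at $x^\beta$ has eigenvalues $1-\eta+\eta\mu/\beta$, where $\mu$ ranges over the spectrum of $\nabla^2h(x^\beta)^{-1}J(x^\beta)$. If every $\mu$ is imaginary, these have modulus below one for small $\eta$.

Suppose instead that $KJ(x^*)$ has an eigenvalue in $\mathbb C_+$. A small multiple of negative entropy plus a quadratic gives regularizers with $\nabla^2h(x^*)=K^{-1}$. Then some $\mu$ has $\operatorname{Re}\mu>\beta$ for all small $\beta$, and $x^\beta$ is unstable for every $\eta$. ∎

**Lemma 2 (Restrictions).** *Let $J$ be uniformly stable.*

1. *Deleting players or confining them to subspaces preserves uniform stability. If the columns of $V$ are directions, then the scalar Jacobian $V^\top JV$ is uniformly stable.*
2. *The principal minors of $V^\top JV$ vanish in odd order and are nonnegative in even order. In particular, $(u^\top Jv)(v^\top Ju)\le0$ for all directions $u,v$.*

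*Proof.* By continuity, $KJ$ has imaginary spectrum for positive-semidefinite, block-diagonal $K$ as well. Also, $DV^\top JV$ and $VDV^\top J$ have the same nonzero eigenvalues. These facts give the first part. The second follows because the nonzero eigenvalues of each principal submatrix come in pairs $\pm i\omega$. ∎

## 3 Two sources of uniform stability

**Definition 3 (Zero-sum Jacobian).** A Jacobian is *zero-sum* if there are weights $w_n>0$ such that $w_nJ_{nm}=-w_mJ_{mn}^\top$ for all $n,m$.

In a polymatrix game, this says that the game is strategically equivalent to a weighted zero-sum game.

A *two-team* Jacobian is a scalar Jacobian whose graph is bipartite. We write it as $J=\left(\begin{smallmatrix}0&A\\-B&0\end{smallmatrix}\right)$. For $K=\operatorname{diag}(D_1,D_2)$, the nonzero eigenvalues of $KJ$ are the numbers $\pm\sqrt{-\mu}$, where $\mu$ is a nonzero eigenvalue of $D_1AD_2B$. Uniform stability therefore means that all these products have real, nonnegative spectrum.

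**Definition 4 (Aligned Jacobian).** A two-team Jacobian is *aligned* if the subsets $S$ of the first team and $T$ of the second can be given signs $\sigma(S),\tau(T)\in\{\pm1\}$ with the following property. Whenever $|S|=|T|$, the minors $\det A_{ST}$ and $\det B_{TS}$ are either both zero or both of sign $\sigma(S)\tau(T)$.

**Proposition 1.** *Zero-sum Jacobians and aligned Jacobians are uniformly stable.*

*Proof.* In the zero-sum case, let $W=\operatorname{diag}(w_nI)$. Then $KJ=(KW^{-1})(WJ)$ is a positive-definite matrix times a skew-symmetric one.

In the aligned case, order the eigenvalues of $D_1AD_2B$ so that $|\mu_1|\ge|\mu_2|\ge\cdots$. Consider its $k$th compound, the matrix of its $k\times k$ minors, conjugated by $\operatorname{diag}(\sigma(S))$. By the Cauchy–Binet formula, this matrix is nonnegative, its zero pattern is symmetric, and each nonzero row has a positive diagonal entry. It is therefore a direct sum of primitive matrices and a zero matrix. By Perron–Frobenius, its eigenvalues of largest modulus are real and nonnegative. Thus $\mu_1\cdots\mu_k\ge0$ for every $k$, and so every $\mu_k\ge0$. ∎

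**Example 1 (Inspection along a road).** Place $m\ge2$ inspectors at $s_1<\dots<s_m$ and $m$ potential violators at $t_1<\dots<t_m$. Each player either acts or abstains. A violation at $t_j$ raises the return to inspecting at $s_i$ by $A_{ij}=e^{-a(s_i-t_j)^2}$. An inspection at $s_i$ lowers the return to violating at $t_j$ by $B_{ji}=e^{-b(s_i-t_j)^2}$.

For $a,b>0$, all minors of these Gaussian kernels are positive. Hence this Jacobian is aligned, as is every nearby Jacobian on the same graph. It is zero-sum only if the matrix $(A_{ij}/B_{ji})$ has rank one, that is, only if $a=b$.

## 4 Classification of uniformly stable equilibria

**Definition 5 (Reciprocal, reduced and prime Jacobians).** A Jacobian is *reciprocal* if $\operatorname{rank}J_{XY}=\operatorname{rank}J_{YX}$ for all disjoint sets of players $X,Y$. It is *reduced* if $v^\top J\ne0$ and $Jv\ne0$ for every direction $v$. A *split* is an ordered partition $(X,Y)$ of the players with $d_X,d_Y\ge2$ and $\operatorname{rank}J_{XY}\le1$. A Jacobian is *prime* if it is reduced, connected, and has no split.

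Invertible Jacobians are reduced. All zero-sum Jacobians are reciprocal. So is almost every Jacobian supported on a given undirected graph, because transposition preserves that space of matrices.

To attach a *leaf* to a scalar player $q$ is to add a scalar player $\ell$ who interacts only with $q$, with $J_{q\ell}J_{\ell q}<0$. The two values do not affect uniform stability. Only their product enters the characteristic polynomial, and its size can be absorbed into $K$.

**Theorem 4 (Resonance forces zero-sum).** *Let $J$ consist of a prime Jacobian, its core, possibly with leaves attached to players of the core. Suppose that $J$ is uniformly stable and not zero-sum. Then $J$ is a two-team Jacobian, and the nonzero eigenvalues of $KJ$ are simple for every positive diagonal $K$. If $J$ is also reciprocal, then it is aligned.*

A regular two-player Jacobian is prime, so this contains the two-player criterion of Hofbauer and Hopkins (2005).

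To describe the proof, take a two-team game and vary the players' learning rates. When two frequencies collide, they typically leave the imaginary axis, which uniform stability forbids. We show that a collision is then possible only if two cofactors of the characteristic matrix share a polynomial factor. This produces a whole manifold of double eigenvalues. Along it, the left and right eigenspaces differ by a diagonal matrix $W$. Differentiating along the manifold shows that $W$ is constant up to scale, and its entries are the zero-sum weights.

If frequencies never collide, then eigenvectors can be chosen continuously over all learning rates. Their signs at extreme rates are the signs $\sigma$ and $\tau$ of Definition 4. The full proof is in Appendix A.

### 4.1 Cutting a game into pieces

Let $J$ be reduced, reciprocal and connected, with a split $(X,Y)$. Choose directions $\xi$ in $X$ and $\zeta$ in $Y$ with $\xi^\top J\zeta\ne0$ and $\zeta^\top J\xi\ne0$. Let $J^X$ be the restriction of $J$ to $X$ and the line through $\zeta$. This line is a scalar player, the *stand-in* for $Y$. Define $J^Y$ in the same way from $\xi$.

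Both $J_{XY}$ and $J_{YX}$ have rank one, so the stand-in spans the same columns and rows as the side it replaces. Hence $J^X$ and $J^Y$ are again reduced, reciprocal and connected. Both have smaller dimension than $J$.

**Definition 6 (Pieces).** Start from the connected components of a reduced, reciprocal Jacobian, with no player marked. While some Jacobian has a split, replace it by $J^X$ and $J^Y$. Players keep their marks, and a stand-in is marked if the side it replaces contains an edge or a marked player. When no split remains, attach a leaf to every marked player. The resulting Jacobians are the *pieces*.

The leaf records that the replaced side can oscillate on its own. Our results hold whichever splits and directions are chosen. The following is proved in Appendix B.

**Proposition 2.** *A reduced, reciprocal Jacobian is uniformly stable if and only if all its pieces are.*

*Proof of Theorem 1.* Each piece is a prime Jacobian with leaves. Attaching a leaf preserves reciprocity. Indeed, if the leaf lies in one of $X,Y$ and its neighbor in the other, deleting both lowers the two ranks by one. Otherwise, the leaf affects neither rank. By Theorem 4 and Proposition 1, a piece is uniformly stable exactly when it is zero-sum or aligned. Now apply Proposition 2 and Lemma 1. ∎

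## 5 The economic meaning of alignment

Definition 4 does not mention an order on the players, but it forces one.

**Proposition 3 (Aligned games are assortative).** *Let $J$ be aligned and connected. Suppose that no two rows and no two columns of $A$ are proportional, as is the case when $J$ is invertible. After relabeling actions and ordering each team, $A$ and $B$ are nonnegative, and*
$$A_{ij}A_{i'j'}\ge A_{ij'}A_{i'j},\qquad B_{ji}B_{j'i'}\ge B_{j'i}B_{ji'}\qquad\text{for }i<i',\ j<j'.\tag{3}$$
*In particular, the graph of $J$ is a band.*

*Proof.* Swapping a player's two actions changes the sign of its row and column in $J$, and preserves alignment. So we may assume $A,B\ge0$. Orient each pair $\{i,i'\}$ in the first team in increasing order if $\sigma(\{i,i'\})=1$, and in decreasing order otherwise. Do the same in the second team using $\tau$. Then the inequalities in (3) hold whenever $i\to i'$ and $j\to j'$. It remains to show that the orientations are acyclic.

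By connectedness, $P=(AA^\top)^s$ has positive entries for large $s$. Fix an arrow $k\to k'$ in the first team. By Cauchy–Binet, the ratio $P_{ik'}/P_{ik}$ is nondecreasing along every arrow $i\to i'$. On a directed cycle all these ratios would be constant, so the corresponding rows of $P$ would be proportional. This is impossible, because $P$ and $A$ have the same left kernel. The second team is treated in the same way. ∎

Thus the road in Example 1 is not an accident. An aligned game has a latent one-dimensional type, and its incentives have monotone likelihood ratios in that type.

The classification also delimits the collective rationality found by So and Ma (2025). By their Theorem 1, a learnable equilibrium of a polymatrix game is locally strategically Pareto optimal among independent strategies. A separation argument in the spirit of Moulin and Vial (1978) shows that, outside the zero-sum case, this does not extend to correlated play.

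**Proposition 4.** *Let $x^*$ be a mixed equilibrium of a polymatrix game whose Jacobian is connected and not zero-sum. Then some lottery over strategy profiles, with mean $x^*$, strictly raises every player's expected utility.*

*Proof.* A finitely supported, symmetric random deviation $\xi$ changes the expected utility of player $n$ by $\mathbb E[\xi_n^\top(J\xi)_n]$. The vectors of these changes form a convex cone. If it misses the open positive orthant, there are weights $w\ge0$, not all zero, with $\xi^\top WJ\xi\le0$ for all $\xi$. Since $WJ$ has trace zero, it is skew-symmetric. Connectedness then makes every weight positive, a contradiction. Finally, scale $\xi$ so that $x^*+\xi$ is feasible. ∎

In Example 1 with $a\ne b$, therefore, the equilibrium is robustly learnable, and yet all players would prefer a public lottery.

## 6 Robust learnability on networks

A generic game on a graph with a cycle is not zero-sum. So Theorem 4 forces each $C^+$ to be aligned, and Proposition 3 forces it to be a band. Conversely, every band carries an open set of aligned Jacobians, and these can be glued at cut vertices. This is the outline of Theorem 2, which is proved in Appendix C.

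Bands are the *bipartite permutation graphs*, which can be recognized in linear time (Spinrad et al., 1987). Ladders, the graphs $K_{m,m}$, and trees with a perfect matching all satisfy the graph conditions of Theorem 2.

On the other hand, a band has no chordless cycle of length other than four. To see this, let $i$ be the earliest vertex of the first side on a chordless cycle. Let $j<j'$ be its neighbors on the cycle, and let $i'$ be the other neighbor of $j$. Then $i'j'$ is an edge, so the cycle has length four. Hence one triangle or one long chordless cycle makes learnable regular mixed equilibria a measure-zero phenomenon. This covers every grid with both sides at least three.

Even on $K_{m,m}$, it is hard to tell which games are the learnable ones. This is Theorem 3, proved in Appendix D.

## 7 Discussion

For reciprocal interactions, uniform stability has two explanations. One is cardinal: the players' incentives cancel exactly. The other depends only on signs, and keeps the frequencies of the dynamics apart. Only the second is robust on networks with cycles.

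Our results concern local convergence to fully mixed equilibria. Outside polymatrix games, Theorem 1 gives a necessary condition for learnability, while Theorem 2 is exact for general games on a network. We close with two questions.

**Interactions that are not reciprocal.** Theorem 4 still reduces the prime case to two teams with simple nonzero spectrum, but we have no explicit sign rule there.

**Open Question 1.** *Is there a finite determinantal criterion for uniform stability without reciprocity?*

**Global behavior.** Zero-sum games come with a Lyapunov function, while the stability of aligned games is purely spectral.

**Open Question 2.** *In which aligned polymatrix games does logit learning converge from every initial condition?*

## A Proof of Theorem 4

In A.1 and A.2, $M$ is a scalar Jacobian of order $d$. We write $Z=\operatorname{diag}(z)$, $Q=Z-M$ and $p(z)=\det Q$. Every minor of $Q$ is *multi-affine*, meaning that it has degree at most one in each variable. A nonzero multi-affine polynomial is square-free, and its factors are multi-affine.

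We use the following fact twice. If a directed path in the graph of $M$, possibly of length zero, leads from the support of a vector $a$ to the support of a vector $b$, then
$$a^\top(Z-M)^{-1}b\not\equiv0.\tag{4}$$
To see this, expand in powers of the $1/z_j$. The terms of lowest degree correspond to the shortest such paths. Distinct shortest paths have distinct vertex sets, so these terms do not cancel.

**Definition A.1 (Crossing).** A *crossing* of $M$ is a nonempty, connected, real-analytic submanifold $\Sigma\subset\mathbb R^d$ of codimension three, with analytic maps $R,L:\Sigma\to\mathbb R^{d\times2}$, such that at every point of $\Sigma$:

- the columns of $R$ and $L$ are bases of $\ker Q$ and $\ker Q^\top$;
- the matrices $l_jr_j^\top$ are symmetric and span the symmetric $2\times2$ matrices, where $r_j,l_j\in\mathbb R^2$ are the rows of $R$ and $L$, written as columns.

A dot denotes the derivative along a tangent vector $\dot z$. Differentiating $QR=0$ gives $Q\dot R=-\dot ZR$, and hence $L^\top\dot ZR=0$. Comparing dimensions, the tangent space of $\Sigma$ is
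$$\mathcal T=\Big\{\dot z:\ \sum_j\dot z_j\,l_jr_j^\top=0\Big\}.\tag{5}$$

### A.1 A resonance produces a crossing

**Lemma A.1.** *Let $M$ be connected, and suppose that $DM$ has real spectrum for every positive diagonal $D$. If some $DM$ has a multiple positive eigenvalue, then $M$ has a crossing in the positive orthant.*

*Proof.* Let $E=\sum_jz_j\partial_j$. For $z>0$, the roots of $t\mapsto p(tz)$ are the eigenvalues of $Z^{-1}M$, so they are real. The multiple eigenvalue gives a point $z^0>0$ at which $p=Ep=0$.

*Step 1: if $z>0$ and $p(z)=Ep(z)=0$, then $\nabla p(z)=0$.* By multi-affinity,
$$p\big(t(z+se_j)\big)=p(tz)+st\,(\partial_jp)(tz).$$
Suppose $\partial_jp(z)\ne0$. Then $-p(tz)/\big(t\,(\partial_jp)(tz)\big)$ is holomorphic near $t=1$, where it has a zero of order at least two. It therefore takes a small real value $s$ at a non-real $t$. This gives a non-real root for the positive vector $z+se_j$, a contradiction.

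*Step 2: a local form.* By Step 1, $p$ vanishes at $z^0$ to some order $k\ge2$. Suppose $k\ge3$, and let $y_i$ appear in the lowest-order part of $p(z^0+y)$. Write $p(z^0+y)=p_0+y_ip_1$, with $p_0,p_1$ free of $y_i$. Then $p_1$ has order $k-1$ and $p_0$ has order at least $k$. So $p$ has order $k-1$ at $z^0+e_i$. Repeating this, we may assume $k=2$.

After renumbering, $\delta=\partial_1\partial_2p$ is nonzero at $z^0$. It is the principal minor of $Q$ on $I=\{3,\dots,d\}$. The Schur complement of $Q_{II}$ has the form
$$\Xi=\begin{pmatrix}u&b\\c&v\end{pmatrix},$$
where $u-z_1$, $v-z_2$, $b$ and $c$ depend only on $z_I$. Up to sign, $\delta b$ and $\delta c$ are minors of $Q$. They are nonzero polynomials, by connectedness and (4).

Put $\phi=bc$ and $P=p/\delta=uv-\phi$. Step 1 applies to $P$ wherever $\delta\ne0$, and
$$EP=v\,Eu+u\,Ev-E\phi.$$
Since $P$ and $\nabla P$ vanish at $z^0$, so do $u$, $v$, $\phi$ and $\nabla\phi$.

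*Step 3: every zero of $\phi$ near $z_I^0$ is a critical point of $\phi$.* The function $Ev$ does not depend on $z_1$. At $z^0+e_1$ we have $P=0$, $\partial_2P=1$ and $EP=Ev(z^0)$. By Step 1, $Ev(z^0)\ne0$.

Now let $z_I$ be a zero of $\phi$ close to $z_I^0$. Choose $z_2$ so that $v=0$, and then $z_1$ so that $u=E\phi/Ev$. The resulting point is close to $z^0$, hence positive, and it satisfies $P=EP=0$. Step 1 gives $\nabla P=0$. Thus $u=\partial_2P=0$, and then $\nabla\phi=0$.

*Step 4: a common factor.* Some real irreducible factor $f$ of $(\delta b)(\delta c)$ vanishes at $z_I^0$. Being multi-affine, $f$ is harmonic, so it takes both signs in every ball around $z^0_I$. Its zero set disconnects the ball, and so has codimension one there. The common zeros of two coprime polynomials have codimension at least two. We can therefore choose a nearby zero of $f$ at which $\nabla f\ne0$ and no other irreducible factor vanishes.

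By Step 3, $f^2$ divides $(\delta b)(\delta c)$. Both $\delta b$ and $\delta c$ are square-free. So near the chosen point, $b=b_0f$ and $c=c_0f$, with $b_0,c_0$ analytic and nonvanishing.

*Step 5: the crossing.* Let $\Sigma$ be a small connected part of $\{u=v=f=0\}$ lying over a neighborhood of the chosen point. The differentials of $u,v,f$ are independent, so $\Sigma$ has codimension three. On $\Sigma$ we have $\Xi=0$, and bases of the two kernels are given by
$$R=\begin{pmatrix}\mathrm{Id}\\-Q_{II}^{-1}Q_{I,\{1,2\}}\end{pmatrix},\qquad L^\top=\big(\mathrm{Id},\ -Q_{\{1,2\},I}Q_{II}^{-1}\big).$$
Differentiating the Schur complement gives, on $\Sigma$,
$$l_jr_j^\top=\partial_j\Xi=\begin{pmatrix}\partial_ju&b_0\,\partial_jf\\c_0\,\partial_jf&\partial_jv\end{pmatrix}.$$
Multiply the second column of $L$ by $b_0/c_0$. These matrices then become symmetric, and they span a space of dimension three. ∎

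### A.2 A crossing produces weights

**Lemma A.2.** *If $M$ is prime and has a crossing, then $WM$ is symmetric for some invertible diagonal $W$.*

*Proof.* By analyticity, we can work at a point of $\Sigma$ where each function $\det(r_i,r_j)$ and $\det(l_i,l_j)$ is nonzero unless it vanishes on all of $\Sigma$.

*Step 1: the $r_j$ are pairwise independent, and no $l_j$ is zero.* Take an index $i$ with $l_ir_i^\top\ne0$. Define $y\in\ker Q$ by $y_j=\det(r_i,r_j)$. Let $Y$ be its support and $X$ the complement. By our choice of point, $y$ is supported in $Y$ throughout $\Sigma$.

By symmetry, each $l_jr_j^\top$ is a multiple of $r_jr_j^\top$. So the matrices with $j\in X$ span a line, and consequently $|Y|\ge2$. By (5), the projection of $\mathcal T$ to the coordinates in $Y$ has dimension
$$(d-3)-(|X|-1)=|Y|-2.$$

Let $U\subset\mathbb R^Y$ be spanned by $y$ and all its derivatives $\dot y$. We have $Qy=0$ and $Q\dot y=-\dot Zy$. Hence $QU$ has dimension $|Y|-2$, and $\dim U\ge|Y|-1$. Moreover, $QU$ is supported in $Y$, which means that $M_{XY}U=0$. Thus $\operatorname{rank}M_{XY}\le1$. Since $M$ is prime, $X=\{i\}$.

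In particular, no $r_j$ is zero. The same argument for $M^\top$ shows that no $l_j$ is zero. Every index can therefore serve as $i$, which proves the claim.

It follows that near our point $L=WR$, where $W=\operatorname{diag}(w)$ is invertible and analytic. Define the skew-symmetric matrix
$$\Omega=WQ-Q^\top W=M^\top W-WM.$$
It satisfies $\Omega R=0$, and we must show that $\Omega=0$.

*Step 2: $\dot W$ is a multiple of $W$.* Differentiate $Q^\top WR=0$ and use $Q\dot R=-\dot ZR$. This gives
$$\Omega\dot R=Q^\top\dot WR.\tag{6}$$
Therefore $\dot R^\top\Omega\dot R=-R^\top\dot Z\dot WR$. The left side is skew-symmetric and the right side is symmetric, so both vanish. Write $\theta_j(\dot z)=\dot w_j/w_j$, a linear form on $\mathcal T$. By (5), we have shown that
$$\dot z\in\mathcal T\quad\Longrightarrow\quad\big(\theta_j(\dot z)\,\dot z_j\big)_{j}\in\mathcal T.\tag{7}$$

By Step 1, any three of the matrices $l_jr_j^\top$ are independent. So each set of four indices supports a unique line in $\mathcal T$, and all four coordinates are nonzero on it. By (7), the four corresponding forms $\theta_j$ agree on this line.

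Fix distinct $i,j,k$. The $d-3$ lines supported on the sets $\{i,j,k,m\}$ are independent, so they span $\mathcal T$. Hence $\theta_i=\theta_j$ on $\mathcal T$. Thus $\dot W=\theta W$ for a single form $\theta$, and (6) becomes $\Omega\dot R=\theta\,Q^\top L=0$.

*Step 3: $\Omega=0$.* Choose $a\in\mathbb R^2$ such that $Ra$ has no zero entry. The kernel of $\Omega$ contains $\ker Q$ and all the vectors $\dot Ra$. The images $Q\dot Ra=-\dot ZRa$ form a space of dimension $d-3$. So $\dim\ker\Omega\ge d-1$. A skew-symmetric matrix has even rank, and therefore $\Omega=0$. ∎

### A.3 Players with two actions

Let $J$ be as in Theorem 4, and assume for now that it is scalar. Let $J_0$ be its core.

No invertible diagonal $W$ makes $WJ_0$ skew-symmetric. Otherwise, Lemma 2 would give $w_iw_j>0$ along every arc, so we could take $W$ positive. These weights would extend to the leaves, making $J$ zero-sum.

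We use the following result of Hartfiel and Loewy (1984); see also Loewy (1986).

> *Let a square matrix be irreducible, and suppose that both off-diagonal blocks have rank at least two for every partition of the indices into two sets of size at least two. Then every matrix with the same principal minors is diagonally similar to it or to its transpose.*

By Lemma 2, $J_0$ and $-J_0$ have the same principal minors. So for some invertible diagonal $W$, the matrix $WJ_0W^{-1}$ equals $-J_0^\top$ or $-J_0$. In the first case $WJ_0$ is skew-symmetric, which we have excluded. In the second case $w_i=-w_j$ along every arc. Hence $J_0$ is a two-team Jacobian, and so is $J$.

Put $M=\left(\begin{smallmatrix}0&A\\B&0\end{smallmatrix}\right)$, with core $M_0$. The spectrum of $DJ$ is $i$ times that of $DM$, and both are symmetric about zero. Suppose that some $DJ$ has a multiple nonzero eigenvalue. By Lemma A.1, $M$ has a crossing in the positive orthant.

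We now remove the leaves. If $\ell$ is a leaf attached to $q$, then $z_\ell r_\ell=M_{\ell q}r_q$ and $z_\ell l_\ell=M_{q\ell}l_q$. So the matrices $l_jr_j^\top$ of the core already span the symmetric matrices. By (5), fixing the leaf coordinates gives a transversal slice of the crossing. On this slice, subtract $M_{q\ell}M_{\ell q}/z_\ell$ from $z_q$ for each leaf, and delete the leaf rows of $R$ and $L$. This takes the Schur complement of the leaves, and yields a crossing of $M_0$.

By Lemma A.2, some $WM_0$ is symmetric. Then $WJ_0$ is skew-symmetric, a contradiction. So the nonzero eigenvalues of every $DJ$ are simple.

### A.4 Players with more actions

We show that a prime, uniformly stable $J$ with a non-scalar player is zero-sum. Applied to the core, this shows that the Jacobian in Theorem 4 is always scalar. Suppose, for a contradiction, that $J$ is not zero-sum.

*Step 1: replacing a player by several scalar players.* Fix a positive-definite, block-diagonal $K$. Write $K=VDV^\top$, with $D$ positive diagonal and directions as the columns of $V$. Use one column for each scalar player. For each other player $n$, use at least $2d_n$ columns $v$, chosen so that the matrices $vv^\top$ span the symmetric matrices of that block. Such a representation exists: subtract a small multiple of a spanning family from $K$, and diagonalize the remainder.

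A representation of $K$ persists under small changes of the columns. We may therefore impose the following generic conditions, for both $J$ and $J^\top$.

- (a) Any $d_n$ columns of player $n$ are independent.
- (b) If $J_{nm}\ne0$, then $v^\top Jv'\ne0$ for all columns $v$ of $n$ and $v'$ of $m$.
- (c) For distinct columns $v,v'$ of non-scalar players, $v^\top J$ and $v'^\top J$ are independent.
- (d) For a column $v$ of a non-scalar player $n$ and a scalar player $q$, we have $v^\top J\notin\operatorname{span}(e_q^\top J,e_q^\top)$.

Condition (c) is generic because $v\mapsto v^\top J$ is injective on each block. Condition (d) is generic unless the image of block $n$ equals the stated span. In that case $J_{qn}=0$, and the rows of $\{n,q\}$ have rank at most one on the remaining players. By primality, those players have total dimension at most one. The columns of $J$ in block $n$ then have rank at most one, which is impossible as $J$ is reduced.

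*Step 2: $\hat J=V^\top JV$ is prime and not zero-sum.* It is connected by (b), and hence reduced. Suppose it has a split $(\hat X,\hat Y)$. By (a), each original player can be assigned to a side on which its columns span its block. This gives sets $X,Y$ with $\operatorname{rank}J_{XY}\le1$. So one of them has dimension at most one. After transposing if necessary, it is $X$.

If $X$ is empty, then $\hat Y$ spans $\mathbb R^d$, and any two columns in $\hat X$ violate (c). If $X=\{q\}$, then $\hat Y$ spans $e_q^\perp$, and a second column in $\hat X$ violates (d). Hence $\hat J$ is prime.

Suppose that $\hat J$ is zero-sum, so that $w_v\,v^\top Jv'=-w_{v'}\,v'^\top Jv$ for all columns $v,v'$. Any $d_n+1$ columns of a non-scalar player $n$ satisfy a relation $\sum\alpha_vv=0$, unique up to scale, with all $\alpha_v\ne0$. The zero-sum identities give $(\sum\alpha_vw_vv)^\top J=0$. Since $J$ is reduced, $\sum\alpha_vw_vv=0$. So the weights are constant on each player, and $J$ is zero-sum, contrary to assumption.

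By Lemma 2 and A.3, $\hat J$ is a two-team Jacobian and $D\hat J$ has simple nonzero eigenvalues. By (b), the graph of $J$ is bipartite, and we again write its blocks as $A$ and $-B$. As $K$ was arbitrary, every $KJ$ has simple nonzero eigenvalues.

*Step 3: $v^\top J^2v<0$ for every direction $v$.* By Lemma 2, the linear function $K\mapsto v^\top JKJv$ is nonpositive on the block-diagonal semidefinite cone. If it vanishes at the identity, then it vanishes identically.

In that case, $\operatorname{tr}\big(((K+svv^\top)J)^2\big)$ does not depend on $s$. The eigenvalues are imaginary, so they stay bounded as $s\to\infty$. The characteristic polynomial is affine in $s$, and must therefore be independent of $s$. For $K=VDV^\top$, this says that
$$(v^\top JV)(\lambda D^{-1}-\hat J)^{-1}(V^\top Jv)=0$$
identically in $\lambda$ and $D$. Since $J$ is reduced and $\hat J$ is connected, this contradicts (4).

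*Step 4: a sign obstruction.* Let $n$ be a non-scalar player, say in the first team. Call an eigenvalue *dominant* if it is positive, simple, and larger than the modulus of every other eigenvalue. Consider the positive-semidefinite, block-diagonal $K_1$ for which $K_1AB$ has a dominant eigenvalue.

By Steps 2 and 3, this set contains all positive-definite $K_1$. It is therefore star-shaped, and a unit dominant eigenvector $u(K_1)$ can be chosen continuously on it. By Step 3, the set also contains $vv^\top$ for each unit direction $v$ of player $n$, and there $u(vv^\top)=\pm v$. The unit sphere of block $n$ is connected, so the sign is constant. Replacing $v$ by $-v$ gives a contradiction.

### A.5 Simple spectrum implies alignment

Finally, let $J$ be a reciprocal, uniformly stable two-team Jacobian such that every $KJ$ has simple nonzero eigenvalues. For $|S|=|T|$, the principal minor of $J$ on $S\cup T$ is $\det A_{ST}\det B_{TS}$. By Lemma 2 and reciprocity, the two factors have the same sign or are both zero.

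Fix $k\le\operatorname{rank}A$; larger minors all vanish. Let $C_k$ denote the $k$th compound, and let $P=C_k(D_1AD_2B)$. Then
$$\operatorname{tr}P=\sum_{|S|=|T|=k}\det(D_1)_{SS}\,\det(D_2)_{TT}\,\det A_{ST}\,\det B_{TS}.\tag{8}$$
For positive $D_1,D_2$ this is positive. So $D_1AD_2B$ has at least $k$ positive eigenvalues. They are simple, and hence $P$ has a dominant eigenvalue.

Let $\mathcal D$ be the set of nonnegative diagonal pairs $(D_1,D_2)$ for which $P$ has a dominant eigenvalue. It contains the open orthant, so it is star-shaped. Choose a continuous unit dominant eigenvector $u$ on $\mathcal D$, and put $v=C_k(D_2B)u$. This vector never vanishes.

Let $1_S$ be the diagonal indicator matrix of a $k$-set $S$. When $D_1=1_S$, only row $S$ of $P$ can be nonzero, so membership in $\mathcal D$ means $\operatorname{tr}P>0$. By (8), this part of $\mathcal D$ is either empty or contains all positive $D_2$, and in the latter case it is connected. On it, therefore, $u=\sigma(S)e_S$ for a constant sign $\sigma(S)$. Likewise, on the part where $D_2=1_T$, the vector $v$ is a multiple of $e_T$ with a constant sign $\tau(T)$. If a part is empty, choose its sign arbitrarily.

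If $\det A_{ST}\ne0$, then $(1_S,1_T)$ lies in both parts, and there $v=\sigma(S)\det B_{TS}\,e_T$. So $\det B_{TS}$ has sign $\sigma(S)\tau(T)$, and $J$ is aligned. This completes the proof of Theorem 4. ∎

## B Proof of Proposition 2

Let $q$ be a scalar player and $X$ the set of the other players. For a positive-definite, block-diagonal $H$ on $X$, define the *response at $q$* by
$$g(\lambda)=J_{qX}(\lambda H-J_{XX})^{-1}J_{Xq}.$$
Suppose that $J_{XX}$ is uniformly stable, so that $g$ is holomorphic on $\mathbb C_+$. Taking Schur complements gives two criteria:

- $J$ is uniformly stable if and only if $g(\lambda)\ne a\lambda$ on $\mathbb C_+$, for all $H$ and $a>0$.
- $J$ with a leaf at $q$ is uniformly stable if and only if $g(\lambda)\ne a\lambda+b/\lambda$ on $\mathbb C_+$, for all $H$ and $a,b>0$.

If $J$ is uniformly stable, reciprocal and connected, then
$$g(\lambda)=-\gamma/\lambda+O(\lambda^{-2})\quad\text{as }\lambda\to\infty,\qquad\text{with }\gamma>0.\tag{9}$$
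Indeed, $-\gamma=J_{qX}H^{-1}J_{Xq}$. Write $H^{-1}$ as a sum of matrices $vv^\top$ over directions $v$, including a generic direction of a neighbor of $q$. By Lemma 2, every term is nonpositive, and the term of that direction is negative.

**Lemma B.1 (Passivity).** *Let $J$ be uniformly stable, reciprocal and connected, with at least two players, and let $q$ be a scalar player. The following are equivalent.*

1. *$J$ with a leaf at $q$ is uniformly stable.*
2. *For all $H$ and $b>0$, we have $g(\lambda)\ne b/\lambda$ on $\mathbb C_+$.*
3. *For all $H$, we have $\operatorname{Re}g<0$ on $\mathbb C_+$.*

*Proof.* The third statement implies the first, since $\operatorname{Re}(a\lambda+b/\lambda)>0$. The first implies the second by Hurwitz's theorem as $a\to0$, since $g\not\equiv b/\lambda$ by (9).

Assume the second statement. Both $g(\lambda)/\lambda$ and $\lambda g(\lambda)$ omit the positive reals on $\mathbb C_+$. The former is nonconstant, hence an open map, so $g$ has no zero there. Let $\psi$ be the harmonic branch of $\arg(-g)$ that vanishes for large real $\lambda$, and let $\theta=\arg\lambda$.

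Neither $\psi-\theta$ nor $\psi+\theta$ takes the values $\pm\pi$, and both vanish for large real $\lambda$. Hence $|\psi|<\pi-|\theta|$. So $\psi$ is bounded, and $\limsup|\psi|\le\pi/2$ at every boundary point other than $0$ and $\infty$. The maximum principle for bounded harmonic functions gives $|\psi|<\pi/2$ on $\mathbb C_+$. ∎

*Proof of Proposition 2.* Connected components can be treated separately. By induction, it suffices to treat one split $(X,Y)$, with the leaves of previously marked players already attached and placed on the side of their neighbors. A stand-in is then marked exactly when the side it replaces contains an edge. We must show that $J$ is uniformly stable if and only if $J^X$ and $J^Y$ are, with leaves at their marked stand-ins.

Under either hypothesis, $J^X$ and $J^Y$ are uniformly stable by Lemma 2. Put $s=\xi^\top J\zeta$ and $t=\zeta^\top J\xi$, so that $st<0$. The rank-one blocks are
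$$J_{XY}=(J\zeta)_X(\xi^\top J)_Y/s,\qquad J_{YX}=(J\xi)_Y(\zeta^\top J)_X/t.$$
Let $g_X$ and $g_Y$ be the responses at the stand-ins in $J^X$ and $J^Y$. Then
$$\det(\lambda H-J)=\det(\lambda H_X-J_{XX})\,\det(\lambda H_Y-J_{YY})\,\Big(1-\frac{g_Xg_Y}{st}\Big).\tag{10}$$
So $J$ is uniformly stable if and only if $g_Xg_Y\ne st$ on $\mathbb C_+$ for all $H$.

*Sufficiency.* If both sides contain an edge, then $g_X$ and $g_Y$ have negative real parts by Lemma B.1. Their product cannot be a negative real number. If one side, say $Y$, contains no edge, then $g_Y=-\gamma/\lambda$ with $\gamma>0$. The equation $g_Xg_Y=st$ becomes $g_X=a\lambda$ with $a>0$, which the uniform stability of $J^X$ excludes.

*Necessity.* Let $J$ be uniformly stable, and let $Y$ contain an edge. By connectedness, some edge inside $Y$ has an endpoint adjacent to $X$. Restrict $Y$ to a generic direction $y$ of that endpoint and a generic direction $y'$ of the other. The restricted Jacobian is uniformly stable, and (10) still applies. For $H_Y=\operatorname{diag}(z,z')$, its response is
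$$g_Y(\lambda)=-\frac{(\gamma z'+\gamma'z)\lambda}{zz'\lambda^2+\mu}.$$
Here $\gamma>0$, $\gamma'\ge0$ and $\mu>0$ are the principal minors on $(\xi,y)$, $(\xi,y')$ and $(y,y')$. The numerator has no constant term, because the principal minor on $(\xi,y,y')$ vanishes.

As $z\to0$, the function $st/g_Y$ converges locally uniformly to $b/\lambda$, where $b=-st\mu/(\gamma z')$ can be any positive number. By Hurwitz's theorem and (9), $g_X\ne b/\lambda$ on $\mathbb C_+$. By Lemma B.1, $J^X$ with a leaf at the stand-in is uniformly stable. The other side is symmetric. ∎

## C Proof of Theorem 2

Let $\mathcal J_G$ be the space of Jacobians supported on the edges of $G$. The argument is the same for all games on $G$ and for the polymatrix games on $G$.

**Necessity.** Consider the pairs consisting of a game and one of its mixed equilibria. At each interior point $x$, the equation $F(x)=0$ imposes $d$ independent linear conditions on the game. So these pairs form a vector bundle over the interior of the strategy space, whose total dimension equals that of the space of games. By (1), the Jacobian maps each fiber linearly onto $\mathcal J_G$.

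By Fubini's theorem, a null subset of $\mathcal J_G$ pulls back to a null subset of the bundle. This projects to a null set of games. Hence, if $\mathcal L$ is not null, Lemma 1 gives an invertible, uniformly stable $J\in\mathcal J_G$ whose free entries are algebraically independent over $\mathbb Q$. This $J$ is reciprocal.

Let $nm$ be an edge, and let $v$ be the first coordinate vector of player $m$. By Lemma 2, the linear forms $u\mapsto u^\top J_{nm}v$ and $u\mapsto v^\top J_{mn}u$ have a nonpositive product. They are therefore proportional. By algebraic independence, $d_n=1$. This proves condition 1.

Let $C$ be a 2-connected component. Partition it into two sets of size at least two. No single vertex covers all the edges between the two sets, since it would be a cut vertex of $C$. By König's theorem, two of these edges are disjoint. Algebraic independence then shows that the restriction of $J$ to $C$ is prime. It is not zero-sum, since that would make the two products of entries around a cycle equal up to sign.

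For each cut vertex in $C$, choose one neighbor outside $C$. By maximality of $C$, the subgraph induced by $C$ and these neighbors is $C^+$. By Lemma 2 and Theorem 4, the restriction of $J$ to $C^+$ is aligned. No two vertices of degree one in $C^+$ share a neighbor, so no two rows or columns of its matrix $A$ are proportional. By Proposition 3, $C^+$ is a band. This proves condition 3.

In particular, $G$ is bipartite. A nonzero term in $\det J$ then gives a perfect matching, which proves condition 2.

**Sufficiency.** Consider a band, with each side numbered in order. Put $A_{ij}=B_{ji}=t^{ij}$ on its edges, for a large $t$.

If $S$ and $T$ cannot be perfectly matched in the band, then $\det A_{ST}$ and $\det B_{TS}$ vanish for all choices of the entries. Otherwise, repeatedly uncrossing pairs of edges shows that the order-preserving matching lies in the band. By the rearrangement inequality, it alone contributes the highest power of $t$, and so both minors are positive. Thus every band carries a nonempty open set of aligned Jacobians.

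Apply this to each $C^+$. Do the same for each bridge $C$ of $G$, for which $C^+$ is a path and hence a band. Discarding the leaf entries gives a nonempty open set of $J\in\mathcal J_G$ for which every $C$, with leaves at its cut vertices, is uniformly stable.

Now build $G$ by adding one component or bridge at a time, each meeting the earlier ones in a single cut vertex $q$. We claim that the union, with a leaf at each cut vertex of $G$ that it contains, remains uniformly stable. Remove the leaf at $q$ from the old part and from the new part. By Lemma B.1, both responses at $q$ have negative real part. The response of the union is their sum, so it avoids $a\lambda+b/\lambda$. This proves the claim. By Lemma 2, every $J$ in the open set is uniformly stable.

Since $G$ has a perfect matching, $\det J$ does not vanish identically on $\mathcal J_G$. Choose an invertible $J$ in the open set, and form the game (1). Every nearby game on $G$ has a regular mixed equilibrium near $x^*$, around which its Jacobian stays in the open set. By Lemma 1, this equilibrium is learnable. ∎

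## D Proof of Theorem 3

We reduce from the following problem. Given positive integers $t_1<\dots<t_m$, a size $1\le k<m$ and an integer $s$, is there a $k$-set $S$ with $\sum_{i\in S}t_i=s$? This is NP-hard, by the standard encoding of exact cover by 3-sets in base $m+1$.

Let $U$ be the Vandermonde matrix whose columns are $1,t,\dots,t^{m-1}$, evaluated at $t_1,\dots,t_m$. Obtain $U_\pm$ by replacing the adjacent columns $t^{k-1},t^k$ with
$$t^k-(s\pm\tfrac12)\,t^{k-1},\qquad -t^{k-1}.$$
This column operation has determinant one. Let $\Delta(S)\ge1$ be the Vandermonde determinant on a set of rows $S$. The minor of $U_\pm$ on the rows $S$ and the first $|S|$ columns equals
$$\Delta(S)\quad\text{if }|S|\ne k,\qquad\qquad\Delta(S)\Big(\sum_{i\in S}t_i-s\mp\tfrac12\Big)\quad\text{if }|S|=k.\tag{11}$$

Let $b\ge1$ bound the absolute values of the entries of $U$ and $U_\pm$. Then $\Gamma=m!\,b^m$ bounds all their minors. Put $\varepsilon=2^{-m-2}\Gamma^{-2}$ and $\Lambda=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon^{m-1})$, and define
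$$A=U_-\Lambda U^\top,\qquad B=U\Lambda U_+^\top.$$
Form the two-team game (1), with $x^*$ the uniform profile. It has polynomial bit size and can be computed in polynomial time.

Expand a $j\times j$ minor of $A$ or $B$ by Cauchy–Binet, and divide by $\varepsilon^{j(j-1)/2}$. The term using the first $j$ columns has absolute value at least $1/2$. The other terms sum to at most $2^m\varepsilon\Gamma^2=1/4$ in absolute value. So $\det A_{ST}$ has the sign of (11) for $U_-$, and $\det B_{TS}$ has the sign of (11) for $U_+$. In particular, $x^*$ is regular.

If no $k$-set sums to $s$, these two signs always agree and depend only on $S$. The Jacobian is then aligned, and $x^*$ is learnable by Proposition 1 and Lemma 1.

If a $k$-set $S$ sums to $s$, then $\det A_{ST}\det B_{TS}<0$ for every $k$-set $T$. This is a negative principal minor of $J$. By Lemmas 2 and 1, $x^*$ is not learnable. ∎
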